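# Stochastic $p$-Laplace equation at a fixed time: Large Deviations and Measure Concentration in the Energy Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stochastic $p$-Laplace equation on $\mathbb R^d$, $1<p<\infty$, with initial datum in $L^2$ and a time-independent Lipschitz noise coefficient $\sigma$ that is merely Hilbert–Schmidt into $L^2$. At every fixed time $t>0$, the solution almost surely has finite energy $\frac1p\|\nabla u(t)\|_p^p$, and it satisfies the small noise large deviation principle in the norm of the energy space. If $\|\sigma\|_{\rm HS}\le\bar\sigma$, the energy has exponential moments of every order $\beta<2/\bar\sigma^2$, with a dimension-free bound that fails for $\beta>2/\bar\sigma^2$. The time has to be fixed: for a suitable additive noise of rank one, the energy is infinite on a dense set of times. The main tool is a coupling by dilation of time, which shows that the law of $u(t)$ is locally Lipschitz in $t>0$ for the Wasserstein distance over $L^2$.

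## 1. Introduction

Fix a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ with the usual conditions, carrying a cylindrical Wiener process $W$ on a separable Hilbert space $\mathcal H$. For $1<p<\infty$, $d\ge1$ and $0<\varepsilon\le1$, we study
$$du_\varepsilon-\operatorname{div}\big(|\nabla u_\varepsilon|^{p-2}\nabla u_\varepsilon\big)\,dt=\varepsilon\,\sigma(u_\varepsilon)\,dW\quad\text{in }(0,\infty)\times\mathbb R^d,\qquad u_\varepsilon(0)=u_0,\tag{1.1}$$
and we write $u=u_1$. The drift models filtration under a Darcy law of power type. It generates the $L^2$-gradient flow of the energy
$$\mathcal E(v)=\frac1p\int_{\mathbb R^d}|\nabla v|^p\,dx,\qquad\text{with domain}\quad\mathcal Y=\{v\in L^2(\mathbb R^d):\nabla v\in L^p(\mathbb R^d)^d\}.$$

Schmitz and Zimmermann [14] solved (1.1) for Lipschitz Hilbert–Schmidt coefficients. Their solution is continuous in $L^2$ and lies in $\mathcal Y$ at almost every time. Majee [13] proved a large deviation principle (LDP) on $C([0,T];L^2)$ and, for bounded $\sigma$, a quadratic transportation inequality on the same space; bounded domains were treated in [10]. The set $\{\mathcal E\ge\ell\}$ is dense in $L^2$, so these theorems give no upper bound for the probability of observing a large gradient. This leads to the following question.

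*Does $u_\varepsilon(t)$ belong to $\mathcal Y$ at a prescribed time $t$, and do large deviations and concentration hold there?*

For deterministic forcing in $L^2(0,T;L^2)$, finiteness of the energy at all positive times is part of Brezis' theorem [3]. Gess [7] extended that theorem to stochastic gradient flows by applying Itô's formula to the energy. This requires the noise itself to have finite energy. For $p=2$ one can treat rough noise with the heat semigroup, but this tool is missing when $p\ne2$.

Large deviations in stronger topologies have also been studied. Liu [11] obtained the LDP in $C([0,T];L^2)\cap L^p(0,T;W_0^{1,p})$ for $p\ge2$ on bounded domains, where the gradient is controlled only after integration in time. Theewis and Veraar [16] recently proved LDPs in maximal regularity spaces. They assume maximal regularity of the frozen leading operator, which does not cover the degenerate or singular operator in (1.1). To our knowledge, for $p\neq2$ and rough noise even the first part of the question has not been addressed.

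There are two obstructions. The process $\mathcal E(u(t))$ may be infinite somewhere in every time interval (Proposition 2.5). Moreover, the answer is negative for bounded time-dependent coefficients (Remark 6.1), so it cannot follow from the energy inequality alone. The second obstruction is a continuous-time relative of the logarithmic loss for the last iterate of the stochastic subgradient method [15, 8].

### 1.1. Aim and outline of the paper

We answer the question affirmatively for all $p$ and $d$, under the hypotheses of [13]. The argument has three parts.

a) We couple $u$ with a copy of $u(\lambda\,\cdot)$ through Brownian scaling. Their distance is of order $1-\lambda$, whereas the increments of a single path are typically of order $\sqrt{1-\lambda}$. Hence the law of $u(t)$ is regular in $t$, and estimates averaged over very short time intervals pass to a fixed time. Dilation of time is a classical source of regularity for deterministic equations; see Bénilan and Crandall [2] and Angenent [1].

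b) For the LDP, we split off a smooth part of the noise and compare the solution with a weighted running average of itself. This device is adapted from last-iterate analysis [15, 17]. A truncation argument in the spirit of De Giorgi and Stampacchia then bounds the time spent at higher energy.

c) For concentration, we use the coupling again to compare averages over intervals of relative lengths $h$ and $h^{2/3}$. Iterating this comparison gives the optimal range of exponents.

Section 2 contains the framework and the statements. Parts a), b) and c) occupy Sections 3, 4 and 5. Section 6 proves optimality.

## 2. Preliminaries and technical framework

Let $H=L^2(\mathbb R^d)$ with norm $\|\cdot\|$, and let $\|v\|_{\mathcal Y}=\|v\|+\|\nabla v\|_p$. The bracket $\langle\cdot,\cdot\rangle$ denotes both the inner product of $H$ and the duality between $\mathcal Y'$ and $\mathcal Y$. Put
$$A(\xi)=|\xi|^{p-2}\xi,\qquad V(\xi)=|\xi|^{(p-2)/2}\xi,\qquad\Delta_pv=\operatorname{div}A(\nabla v).$$
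Extended by $+\infty$, the energy is convex and lower semicontinuous on $H$, and
$$\langle\Delta_pv,v-z\rangle\le\mathcal E(z)-\mathcal E(v),\qquad v,z\in\mathcal Y.\tag{2.1}$$
We use the standard equivalences (see [5])
$$(A(\xi)-A(\zeta))\cdot(\xi-\zeta)\asymp|V(\xi)-V(\zeta)|^2\asymp(|\xi|+|\zeta|)^{p-2}|\xi-\zeta|^2,\tag{2.2}$$
whose constants depend only on $p$. For $t>0$, define a metric on $\mathcal Y$ by
$$D_t(v,z)^2=t^{-1}\|v-z\|^2+\|V(\nabla v)-V(\nabla z)\|^2.$$
Since $V$ is a homeomorphism from $L^p$ onto $L^2$, this metric is complete and induces the norm topology of $\mathcal Y$. The function $\sqrt{\mathcal E}$ is $1$-Lipschitz for $D_t$.

Our standing assumptions are:

**(A.1)** $u_0\in H$ is deterministic.

**(A.2)** $\sigma:H\to\mathcal L_2(\mathcal H,H)$ satisfies $\|\sigma(v)-\sigma(z)\|_{\rm HS}\le c_\sigma\|v-z\|$ for some $c_\sigma\ge0$.

By [14], equation (1.1) has a unique solution with continuous paths in $H$ and with $\nabla u_\varepsilon\in L^p(\Omega\times(0,T)\times\mathbb R^d)$ for every $T$. Its law does not depend on the stochastic basis, by the Yamada–Watanabe theorem (see [13, Section 2.1]). Almost surely $u_\varepsilon\in L^p(0,T;\mathcal Y)$ and $\Delta_pu_\varepsilon\in L^{p'}(0,T;\mathcal Y')$. Thus Itô's formula for the squared $H$-norm [12, Theorem 4.2.5] applies after localization, which we do not mention again.

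Let $\mu_t$ be the law of $u(t)$. Given $t>0$, the letter $\Lambda$ denotes any number with
$$\Lambda\ge\max\big\{\|u_0\|^2/t,\ \|\sigma(0)\|_{\rm HS}^2,\ c_\sigma^2t\big\}.$$
We write $\mathsf W_H$ and $\mathsf W_{D_t}$ for the quadratic Wasserstein distances over $H$ and $(\mathcal Y,D_t)$.

**Theorem 2.1.** *Assume (A.1)–(A.2) and let $t>0$. There is $C=C(p,\Lambda)$ such that:*

i) *$u(t)\in\mathcal Y$ almost surely, and $\mathbb E\,\mathcal E(u(t))\le C$.*

ii) *For $t/2\le s\le t$,*
$$\mathsf W_H(\mu_s,\mu_t)\le C\,\frac{t-s}{\sqrt t},\qquad\mathsf W_{D_t}(\mu_s,\mu_t)^2\le C\,\frac{t-s}t.$$

iii) *If $\sigma$ is constant, then for every $y\in\mathcal Y$,*
$$\mathbb E\,\mathcal E(u(t))\le\mathcal E(y)+\frac{\|u_0-y\|^2}{2t}+\frac58\|\sigma\|_{\rm HS}^2.$$

The theorem applies to every $u_\varepsilon$, $\varepsilon\le1$, with the same $\Lambda$.

### 2.1. Large deviation principle

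All LDPs have speed $\varepsilon^{-2}$. Fix $T>0$ and let $\mathcal Z=C([0,T];H)$. For $\phi\in L^2(0,T;\mathcal H)$, let $g_\phi$ solve the skeleton equation $g'=\Delta_pg+\sigma(g)\phi$, $g(0)=u_0$. Set
$$I(g)=\inf\Big\{\frac12\int_0^T\|\phi\|_{\mathcal H}^2\,ds:\ g_\phi=g\Big\},\qquad\inf\emptyset=\infty.$$

**Theorem 2.2** (Majee [13])**.** *Under (A.1)–(A.2), the family $\{u_\varepsilon\}$ satisfies the LDP on $\mathcal Z$ with good rate function $I$. If $\sigma$ is bounded, the law of $u$ on $\mathcal Z$ satisfies Talagrand's inequality $T_2$.*

We strengthen the first assertion as follows.

**Theorem 2.3.** *Assume (A.1)–(A.2) and let $t_1,\dots,t_k\in(0,T]$. Then $(u_\varepsilon,u_\varepsilon(t_1),\dots,u_\varepsilon(t_k))$ satisfies the LDP on $\mathcal Z\times\mathcal Y^k$ with the norm topology. The rate function is good. Its value at $(g,y_1,\dots,y_k)$ is $I(g)$ if $y_i=g(t_i)$ for all $i$, and $+\infty$ otherwise.*

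By contraction, the energy $\mathcal E(u_\varepsilon(t))$ and the flux $A(\nabla u_\varepsilon(t))\in L^{p'}(\mathbb R^d)^d$ satisfy LDPs for every $t>0$.

### 2.2. Measure concentration

A probability measure $\mu$ on a Polish metric space satisfies $T_1$ if the $L^1$-Wasserstein distance from any probability measure $\nu$ to $\mu$ is at most $C\sqrt{\operatorname{Ent}(\nu|\mu)}$. This implies Gaussian concentration of Lipschitz functions.

**Theorem 2.4.** *Assume (A.1)–(A.2), and suppose that $\|\sigma(v)\|_{\rm HS}\le\bar\sigma$ for all $v\in H$, where $\bar\sigma>0$. For every $t>0$ and $0<\beta<2/\bar\sigma^2$,*
$$\mathbb E\exp\big(\beta\,\mathcal E(u(t))\big)\le C(p,\beta,\bar\sigma,\Lambda).\tag{2.3}$$
*Consequently $\mu_t$ satisfies $T_1$ on $(\mathcal Y,D_t)$, and also on $(\mathcal Y,\|\cdot\|_{\mathcal Y})$ if $p\ge2$.*

For additive noise $c_\sigma=0$, so (2.3) is uniform in $t\ge1$, although no Poincaré inequality is available. The threshold $2/\bar\sigma^2$ is the inverse temperature in the Gibbs measure of a scalar gradient diffusion with noise amplitude $\bar\sigma$. We do not treat the endpoint.

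**Proposition 2.5.** *Let $1<p<\infty$ and $d\ge1$. Consider additive noise $\sigma\,dW=f\,dB$, where $f\in H$ and $B$ is a real Brownian motion.*

i) *If $u_0=0$, $t>0$ and $\beta>2/\bar\sigma^2$, then $\sup_{\|f\|=\bar\sigma}\mathbb E\,e^{\beta\mathcal E(u(t))}=\infty$. Thus (2.3) fails for these $\beta$.*

ii) *There is $f\in H$ such that, for every $u_0\in H$ and $\varepsilon\in(0,1]$, the set $\{s>0:u_\varepsilon(s)\notin\mathcal Y\}$ is almost surely dense in $(0,\infty)$.*

## 3. Time regularity of the law: Proof of Theorem 2.1

### 3.1. Coupling by dilation of time

For $\lambda\in[\frac12,1]$, let $\tilde u$ solve (1.1) with $\varepsilon=1$, driven by $\sqrt\lambda\,W(\cdot/\lambda)$ in the filtration $\{\mathcal F_{s/\lambda}\}$. The process $u^\lambda(s)=\tilde u(\lambda s)$ is $\{\mathcal F_s\}$-adapted, has law $\mu_{\lambda s}$ at time $s$, and solves
$$du^\lambda=\lambda\Delta_pu^\lambda\,ds+\sqrt\lambda\,\sigma(u^\lambda)\,dW,\qquad u^\lambda(0)=u_0.$$

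**Lemma 3.1.** *For every integer $n\ge1$ there is $C=C(p,n,\Lambda)$ such that*
$$\mathbb E\Big(\sup_{s\le t}\|u^\lambda-u\|^2+\int_0^t\|V(\nabla u^\lambda)-V(\nabla u)\|^2\,ds\Big)^n\le C\,t^n(1-\lambda)^{2n}.$$

*Proof.* Suppose that $w$ is continuous and adapted, $Q\ge0$ is nondecreasing, $K\ge0$ is a random variable, and on $[0,t]$
$$\|w(s)\|^2+Q(s)\le K+\int_0^s\|\Sigma\|_{\rm HS}^2\,dr+2\int_0^s\langle w,\Sigma\,dW\rangle,\qquad\|\Sigma\|_{\rm HS}^2\le\frac{2\Lambda\|w\|^2+K}t.$$
The Burkholder–Davis–Gundy (BDG), Young and Gronwall inequalities then give
$$\mathbb E\Big(\sup_{s\le t}\|w\|^2+Q(t)\Big)^n\le C(n,\Lambda)\,\mathbb EK^n.\tag{3.1}$$
By Itô's formula, this applies to $w=u$ and $w=u^\lambda$ with $K=2\Lambda t$. Hence
$$\mathbb E\,\Theta^n\le Ct^n,\qquad\Theta:=t+\sup_{s\le t}\|u\|^2+\int_0^t\big(\mathcal E(u)+\mathcal E(u^\lambda)\big)\,ds.\tag{3.2}$$

By (2.2), $|\xi|^{p-1}|\xi-\zeta|\le C(|\xi|+|\zeta|)^{p/2}|V(\xi)-V(\zeta)|$. Young's inequality and (2.2) therefore yield
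$$(\lambda A(\xi)-A(\zeta))\cdot(\xi-\zeta)\ge c\,|V(\xi)-V(\zeta)|^2-C(1-\lambda)^2(|\xi|^p+|\zeta|^p).$$
The noise coefficient $\Sigma=\sqrt\lambda\,\sigma(u^\lambda)-\sigma(u)$ of $w=u^\lambda-u$ satisfies
$$\|\Sigma\|_{\rm HS}^2\le2c_\sigma^2\|w\|^2+2(1-\lambda)^2\|\sigma(u)\|_{\rm HS}^2.$$
So (3.1) applies to this $w$, with $K=C(1-\lambda)^2\Theta$ and $Q(s)=2c\int_0^s\|V(\nabla u^\lambda)-V(\nabla u)\|^2dr$. We conclude by (3.2). $\square$

### 3.2. Proof of Theorem 2.1

The first inequality in ii) follows from Lemma 3.1 with $\lambda=s/t$.

For $0\le r\le1$ and $0<h\le\log2$, set
$$\nu_{r,h}=\frac1h\int_r^{r+h}\mu_{te^{-\theta}}\,d\theta,$$
and define $\nu_{r+h,h}$ in the same way. By (3.2), these measures are carried by $\mathcal Y$ and have finite second moment for $D_t$. Let $\theta$ be uniform on $[r,r+h]$ and independent of $W$, and let $\lambda=e^{-h}$. The pair $(u(te^{-\theta}),u^\lambda(te^{-\theta}))$ couples $\nu_{r,h}$ with $\nu_{r+h,h}$. Therefore
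$$\mathsf W_{D_t}(\nu_{r,h},\nu_{r+h,h})^2\le\frac{e^2}{ht}\,\mathbb E\int_0^tD_t(u^\lambda(s),u(s))^2\,ds\le Ch.\tag{3.3}$$
Since $\nu_{r,h}=\frac12(\nu_{r,h/2}+\nu_{r+h/2,h/2})$, we also have $\mathsf W_{D_t}(\nu_{r,h},\nu_{r,h/2})^2\le Ch$.

The sequence $(\nu_{r,2^{-j}h})_j$ is thus Cauchy in the Wasserstein space over $(\mathcal Y,D_t)$, which is complete. As a sequence of measures on $H$, it converges weakly to $\mu_{te^{-r}}$, because $u$ has continuous paths. Hence $\mu_{te^{-r}}$ is carried by $\mathcal Y$, and summing a geometric series gives
$$\mathsf W_{D_t}(\mu_{te^{-r}},\nu_{r,h})\le C\sqrt h.\tag{3.4}$$
Taking $r=0$ and $h=\log2$, we obtain i) from (3.2) and the Lipschitz property of $\sqrt{\mathcal E}$. For the second inequality in ii), take $h=\log(t/s)$ and apply (3.3)–(3.4) along the chain $\mu_t,\ \nu_{0,h},\ \nu_{h,h},\ \mu_s$.

To prove iii), let $\sigma$ be constant and put $a(s)=\mathbb E\,\mathcal E(u(s))$. By (2.1),
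$$\langle\lambda\Delta_pu^\lambda-\Delta_pu,\ u^\lambda-u\rangle\le(1-\lambda)\big(\mathcal E(u^\lambda)-\mathcal E(u)\big).$$
Itô's formula for $\frac12\|u^\lambda-u\|^2$ gives
$$0\le(1-\lambda)\int_0^t\big(a(\lambda s)-a(s)\big)\,ds+\tfrac12(1-\sqrt\lambda)^2\,t\,\|\sigma\|_{\rm HS}^2.$$
For $\lambda<1$, this rearranges to
$$\frac1{(1-\lambda)t}\int_{\lambda t}^ta\,ds\le\frac1{\lambda t}\int_0^{\lambda t}a\,ds+\frac{\|\sigma\|_{\rm HS}^2}{2(1+\sqrt\lambda)^2}.$$
The function $a$ is lower semicontinuous by Fatou's lemma. Letting $\lambda\uparrow1$, we get
$$a(t)\le\frac1t\int_0^ta\,ds+\frac18\|\sigma\|_{\rm HS}^2.$$
Finally, Itô's formula for $\frac12\|u-y\|^2$ and (2.1) bound the last average by $\mathcal E(y)+\|u_0-y\|^2/(2t)+\frac12\|\sigma\|_{\rm HS}^2$. $\square$

### 3.3. From time averages to a fixed time

For a Borel set $\Gamma\subset\mathcal Y$, let $\Gamma^\eta$ be its open $\eta$-neighbourhood for $D_t$. Theorem 2.1 ii) and Chebyshev's inequality show that, for $0<h\le\frac12$ and $\varepsilon\le1$,
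$$\mathbb P\big(u_\varepsilon(t)\in\Gamma\big)\le\frac1{ht}\int_{t-ht}^t\mathbb P\big(u_\varepsilon(s)\in\Gamma^\eta\big)\,ds+\frac{C(p,\Lambda)\,h}{\eta^2}.\tag{3.5}$$
In both applications below, $h$ is exponentially small.

## 4. Large deviation principle: Proof of Theorem 2.3

### 4.1. Time spent above an energy level

**Lemma 4.1.** *Let $S\le S'$ be bounded stopping times, let $0\le\ell_0<\ell_1<\infty$, and let $b>0$. Let $v$ be an adapted process with paths in $C([S,S'];H)\cap L^p(S,S';\mathcal Y)$ such that $dv=F\,ds+G\,dW$. Here $F$ and $G$ are progressive, $F$ has paths in $L^{p'}(S,S';\mathcal Y')$, and $\|G\|_{\rm HS}$ is bounded. Assume that $\mathcal E(v(S))\le\ell_0$ on $\{S<S'\}$, and that almost everywhere on $(S,S')$*
$$\langle F,v-z\rangle+\tfrac12\|G\|_{\rm HS}^2\le\mathcal E(z)-\big(\mathcal E(v)\wedge\ell_1\big)+b\quad\text{for all }z\text{ with }\mathcal E(z)\le\ell_1.\tag{4.1}$$
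*Then*
$$\mathbb E\int_S^{S'}\mathbf 1_{\{\mathcal E(v)\ge\ell_1\}}\,ds\le e^{1-(\ell_1-\ell_0)/b}\ \mathbb E(S'-S).$$

*Proof.* Shift time so that $S=0$ and $S'\le T_0$ for a constant $T_0$. Replace $v$ by $0$ on $\{S'=0\}$, and keep $v$ constant after $S'$.

Fix $\ell\in[\ell_0,\ell_1)$. Let $\Pi$ be the projection of $H$ onto the closed convex set $\{\mathcal E\le\ell\}$, and put
$$\Psi(s)=\tfrac12\|v(s)-\Pi v(s)\|^2,\qquad\chi(s)=\mathbf 1_{\{\mathcal E(v(s))>\ell\}},\qquad q(s)=\big(b+\ell-(\mathcal E(v(s))\wedge\ell_1)\big)\mathbf 1_{\{s<S'\}}.$$
For $r\ge s$, Itô's formula and (4.1) with $z=\Pi v(s)$ give
$$\Psi(r)\le\tfrac12\|v(r)-\Pi v(s)\|^2\le\Psi(s)+\int_s^rq+\int_{s\wedge S'}^{r\wedge S'}\langle v-\Pi v(s),G\,dW\rangle.\tag{4.2}$$
Both $q$ and $G$ are bounded, and $\Pi v(s)=v(s)$ when $\chi(s)=0$. So (4.2) and the BDG inequality imply
$$\mathbb E\Big[(1-\chi(s))\sup_{s\le r\le s+\delta}\|v(r)-v(s)\|^4\Big]\le C\delta^2,\qquad\delta>0.\tag{4.3}$$
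Since $\chi(0)=0$, this also shows that $\mathbb E\Psi(s)\le Cs$ and that the stochastic integrals in (4.2) are martingales.

On $\{\chi(s)=1\}$ we use (4.2). On $\{\chi(s)=0\}$ we use $\Psi(s+\delta)\le\frac12\chi(s+\delta)\|v(s+\delta)-v(s)\|^2$, followed by the Cauchy–Schwarz inequality and (4.3). This yields
$$\frac{\mathbb E\Psi(s+\delta)-\mathbb E\Psi(s)}\delta\le\mathbb E\Big[\frac{\chi(s)}\delta\int_s^{s+\delta}q\Big]+C\big(\mathbb E|\chi(s+\delta)-\chi(s)|\big)^{1/2}.$$
Integrate over $s\in[0,T_0]$. The integral of the left side is at least $-C\delta$. Translations are continuous in $L^1$, so letting $\delta\to0$ gives $\mathbb E\int_0^{T_0}\chi q\,ds\ge0$. In other words, $\Phi(\ell)\le b\,m(\ell)$, where
$$m(\ell)=\mathbb E\int_0^{S'}\mathbf 1_{\{\mathcal E(v)>\ell\}}\,ds,\qquad\Phi(\ell)=\int_\ell^{\ell_1}m(\ell')\,d\ell'.$$
As $\Phi'=-m$ almost everywhere, we obtain $\Phi(\ell)\le b\,e^{-(\ell-\ell_0)/b}\,\mathbb ES'$. If $\ell_1-b\ge\ell_0$, the quantity to be estimated is at most $\Phi(\ell_1-b)/b$, and the lemma follows. Otherwise the assertion is trivial. $\square$

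### 4.2. A superexponential estimate near a skeleton path

Let $I(g)<\infty$. Then $g$ solves $g'=\Delta_pg+f$ for some $f\in L^2(0,T;H)$. By uniqueness, it is the solution given by Brezis' theorem [3, Théorème 3.6]. That theorem states that $\sqrt s\,g'\in L^2(0,T;H)$ and that $\mathcal E(g)$ is finite and continuous on $(0,T]$. In particular, for $t\in(0,T]$,
$$g(t)\in\mathcal Y,\qquad\|g(t)-g(t-\tau)\|^2=o(\tau)\quad\text{as }\tau\downarrow0.\tag{4.4}$$
We also use the elementary bound
$$|\mathcal E(v+\xi)-\mathcal E(v)|\le C_p\|\nabla\xi\|_p\,(1+\mathcal E(v))\qquad\text{if }\|\nabla\xi\|_p\le2.\tag{4.5}$$

**Lemma 4.2.** *Let $I(g)<\infty$, $t\in(0,T]$ and $\eta,L>0$. There is $\rho>0$ such that, for all small $\varepsilon$,*
$$\int_{t-\varepsilon^{18}}^t\mathbb P\Big(\|u_\varepsilon-g\|_{\mathcal Z}<\rho,\ \ \mathcal E(u_\varepsilon(s))\ge\mathcal E(g(t))+6\eta\Big)\,ds\le e^{-L/\varepsilon^2}.$$

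*Proof.* Put $y=g(t)$, $\gamma=\sqrt{\eta/L}$ and $\delta=\varepsilon^9$.

**Step 1: splitting the noise.** Choose a finite rank operator $\sigma_1$ with range in $C_c^\infty(\mathbb R^d)$ such that $\|\sigma(y)-\sigma_1\|_{\rm HS}\le\gamma/2$. For a small $\tau_0<\min\{t,1\}$, let
$$s_0=t-\tau_0,\qquad X(s)=\varepsilon\sigma_1\big(W(s)-W(s_0)\big),\qquad G=\varepsilon\big(\sigma(u_\varepsilon)-\sigma_1\big).$$
Let $[X]_s$ be the $\frac13$-Hölder seminorm of $\nabla X:[s_0,s]\to L^p$. Brownian scaling and Fernique's theorem give
$$\mathbb P([X]_t\ge1)\le C\exp\big(-c\,\varepsilon^{-2}\tau_0^{-1/3}\big).$$
This is at most $e^{-L/\varepsilon^2}$ when $\tau_0$ is small.

By (4.4) and (A.2), for every small $\tau_0$ there is $\rho>0$ such that, on the event $U=\{\|u_\varepsilon-g\|_{\mathcal Z}<\rho\}$,
$$\|u_\varepsilon(s_0)-y\|^2\le\eta\tau_0,\qquad\sup_{[s_0,t]}\|G\|_{\rm HS}<\varepsilon\gamma.$$
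Define the stopping time
$$\zeta=t\wedge\inf\{s\ge s_0:\ [X]_s\ge1\ \text{ or }\ \|G(s)\|_{\rm HS}\ge\varepsilon\gamma\}.$$
Then $\mathbb P(U,\ \zeta<t)\le e^{-L/\varepsilon^2}$.

**Step 2: a time of low energy close to $t$.** Write $\tau=\tau(s)=t-s$. On $[s_0,t)$, define running averages by
$$\bar u'=\frac{u_\varepsilon-\bar u}\tau,\qquad\bar e'=\frac{\mathcal E(u_\varepsilon)-\bar e}\tau,\qquad\bar X'=\frac{X-\bar X}\tau,$$
with initial values $y$, $\mathcal E(y)$ and $0$. Explicitly,
$$\bar e(s)=\frac{\tau(s)}{\tau_0}\,\mathcal E(y)+\int_{s_0}^s\frac{\tau(s)}{\tau(r)^2}\,\mathcal E(u_\varepsilon(r))\,dr,\tag{4.6}$$
and similarly for $\bar u$ and $\bar X$. The weights have total mass one, so $\mathcal E(\bar u)\le\bar e$ by Jensen's inequality. For $s<\zeta$, the difference $\xi=X-\bar X$ satisfies
$$\|\nabla\xi(s)\|_p\le\tau\Big(\tau_0^{-2/3}+\int_\tau^{\tau_0}r^{-5/3}\,dr\Big)\le\tfrac32\tau^{1/3}.$$

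The process $w=u_\varepsilon-\bar u-\xi$ solves $dw=(\Delta_pu_\varepsilon-w/\tau)\,ds+G\,dW$. By (2.1) and (4.5), before time $\zeta$,
$$\langle\Delta_pu_\varepsilon,w\rangle\le\mathcal E(\bar u+\xi)-\mathcal E(u_\varepsilon)\le\bar e-\mathcal E(u_\varepsilon)+C_p\tau^{1/3}(1+\bar e).$$
Apply Itô's formula to $\mathcal L=\bar e+\|w\|^2/(2\tau)$. The terms containing $\mathcal E(u_\varepsilon)$ cancel, and before time $\zeta$ we get
$$d\mathcal L\le\Big(C_p\tau^{-2/3}(1+\mathcal L)+\frac{\varepsilon^2\gamma^2}{2\tau}-\frac{\|w\|^2}{2\tau^2}\Big)ds+dN,\qquad dN=\mathbf 1_{\{s<\zeta\}}\frac{\langle w,G\,dW\rangle}\tau.$$
Here $d\langle N\rangle\le\varepsilon^2\gamma^2\tau^{-2}\|w\|^2\,ds$. By the exponential martingale inequality, outside an event of probability at most $e^{-\eta/(\varepsilon\gamma)^2}=e^{-L/\varepsilon^2}$,
$$N(s)-\int_{s_0}^s\frac{\|w\|^2}{2\tau^2}\,dr\le\eta\qquad\text{for }s_0\le s\le t-\delta^2.\tag{4.7}$$

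Let $U'$ be the part of $U$ on which $\zeta=t$ and (4.7) holds. Then $\mathbb P(U\setminus U')\le2e^{-L/\varepsilon^2}$. On $U'$ we have $\mathcal L(s_0)\le\mathcal E(y)+\eta/2$, and Gronwall's lemma gives
$$1+\bar e(t-\delta^2)\le\Big(1+\mathcal E(y)+\tfrac32\eta+\varepsilon^2\gamma^2\log\tfrac1\delta\Big)e^{3C_p\tau_0^{1/3}}\le1+\mathcal E(y)+3\eta,$$
provided that first $\tau_0$ and then $\varepsilon$ are small. We now fix $\tau_0$ and $\rho$.

In (4.6) with $s=t-\delta^2$, the interval $[t-\delta,t-\delta^2]$ has weight $1-\delta$. Put $\ell_0=\mathcal E(y)+4\eta$ and
$$S=t\wedge\inf\{s\ge t-\delta:\ \mathcal E(u_\varepsilon(s))\le\ell_0\}.$$
For small $\varepsilon$, it follows that $S\le t-\delta^2$ on $U'$.

**Step 3: the remaining interval.** Let $S'=\max\{S,\zeta\}$ and $\ell_1=\ell_0+\eta$. On $[S,S']$, put $\xi_1=X-X(S)$ and $v=u_\varepsilon-\xi_1$. Then
$$dv=\Delta_pu_\varepsilon\,ds+G\,dW,\qquad\|\nabla\xi_1\|_p\le\delta^{1/3}=\varepsilon^3.$$
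Lower semicontinuity gives $\mathcal E(v(S))\le\ell_0$ on $\{S<S'\}$. If $\mathcal E(z)\le\ell_1$, then (2.1) and (4.5) give
$$\langle\Delta_pu_\varepsilon,v-z\rangle\le\mathcal E(z+\xi_1)-\mathcal E(v+\xi_1)\le\mathcal E(z)-\big(\mathcal E(v)\wedge\ell_1\big)+C(p,\ell_1)\,\varepsilon^3.$$
So (4.1) holds with $b=\varepsilon^2\gamma^2$ for small $\varepsilon$. By (4.5), for small $\varepsilon$ the inequality $\mathcal E(u_\varepsilon)\ge\ell_1+\eta$ implies $\mathcal E(v)\ge\ell_1$.

On $U'$ we have $[t-\delta^2,t]\subset[S,S']$. Lemma 4.1 therefore bounds the integral in the statement by
$$\delta^2\,\mathbb P(U\setminus U')+\delta\,e^{1-L/\varepsilon^2}\le e^{-L/\varepsilon^2}.\qquad\square$$

### 4.3. Proof of Theorem 2.3

Fix $t\in(0,T]$ and $\eta,L>0$, and let $I(g)\le L+1$. By uniform convexity of $L^p$, there is $\eta_g>0$ such that
$$\|v-g(t)\|<\eta_g\quad\text{and}\quad\mathcal E(v)<\mathcal E(g(t))+6\eta_g\qquad\Longrightarrow\qquad D_t(v,g(t))<\eta.$$
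Let $\rho_g<\eta_g/2$ be a radius given by Lemma 4.2 for $\eta_g$ and $L$. Cover the compact set $\{I\le L+1\}$ by finitely many open balls with centres $g_i$ and radii $\rho_{g_i}$. By Theorem 2.2, for small $\varepsilon$ the path $u_\varepsilon$ misses their union with probability at most $e^{-L/\varepsilon^2}$. The finite set $F=\{g_i(t)\}\subset\mathcal Y$ therefore satisfies
$$\int_{t-\varepsilon^{18}}^t\mathbb P\big(D_t(u_\varepsilon(s),F)\ge\eta\big)\,ds\le Ce^{-L/\varepsilon^2}$$
for small $\varepsilon$, with $C$ independent of $\varepsilon$. Applying (3.5) with $h=e^{-L/(2\varepsilon^2)}$, we obtain
$$\limsup_{\varepsilon\to0}\ \varepsilon^2\log\mathbb P\big(D_t(u_\varepsilon(t),F)\ge2\eta\big)\le-L/2.\tag{4.8}$$

Take any sequence $\varepsilon_j\to0$. By (4.8) and the tightness of each individual law, there are finite sets $F_i\subset\mathcal Y$ with
$$\mathbb P\big(D_t(u_{\varepsilon_j}(t),F_i)>1/i\big)\le e^{-i/\varepsilon_j^2}\qquad\text{for all }i,j.$$
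The set $\bigcap_{i\ge n}\{D_t(\cdot,F_i)\le1/i\}$ is closed and totally bounded, hence compact. The variable $u_{\varepsilon_j}(t)$ misses it with probability at most $2e^{-n/\varepsilon_j^2}$. Thus $\{u_{\varepsilon_j}(t)\}$ is exponentially tight in $\mathcal Y$.

The sequence $\{u_{\varepsilon_j}\}$ is exponentially tight in $\mathcal Z$, since it satisfies an LDP with a good rate function on a Polish space. So the vector in Theorem 2.3 is exponentially tight in $\mathcal Z\times\mathcal Y^k$ along $\varepsilon_j$.

By Theorem 2.2 and contraction, this vector satisfies the asserted LDP in $\mathcal Z\times H^k$. By Theorem 2.1 and (4.4), its laws and the effective domain of its rate function are carried by $\mathcal Z\times\mathcal Y^k$. An LDP passes to a finer topology in which the laws are exponentially tight, with the same good rate function [4, Lemma 4.1.5 and Corollary 4.2.6]. Since the sequence $\varepsilon_j$ was arbitrary, the theorem follows. $\square$

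## 5. Exponential integrability (hence measure concentration)

Throughout this section $\|\sigma\|_{\rm HS}\le\bar\sigma$ and $\beta_*=2/\bar\sigma^2$.

### 5.1. Two stopping time estimates

By (2.1), Lemma 4.1 applies to $v=u$ with $b=1/\beta_*$ and any $\ell_1$. Let $S$ be a bounded stopping time and $h>0$. Apply the lemma with $\ell_0=j\in\mathbb N$ and $S'=S+h\mathbf 1_\Gamma$, where $\Gamma\in\mathcal F_S$ is contained in $\{j-1\le\mathcal E(u(S))<j\}$. Integrating over $\ell_1$ gives, for $0<\beta<\beta_*$,
$$\mathbb E\Big[\frac1h\int_S^{S+h}e^{\beta\mathcal E(u)}\,ds\ \Big|\ \mathcal F_S\Big]\le C(\beta,\bar\sigma)\,e^{\beta\mathcal E(u(S))}.\tag{5.1}$$

The next lemma shows that a solution starting near $y$ in $H$ quickly comes down to nearly the energy of $y$.

**Lemma 5.1.** *Let $s_0\ge0$, let $y$ be an $\mathcal F_{s_0}$-measurable random element of $\mathcal Y$, and let $n\ge1$ be an integer. Put*
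$$S=\inf\{s\ge s_0:\ \mathcal E(u(s))\le\mathcal E(y)+2n\bar\sigma^2\}.$$
*Then, for $h>0$,*
$$\mathbb P(S>s_0+h)\le(2n\bar\sigma^2h)^{-n}\,\mathbb E\|u(s_0)-y\|^{2n}.$$

*Proof.* Let $R(s)=\|u(s)-y\|^2+2n\bar\sigma^2(s-s_0)$. Before time $S$, Itô's formula and (2.1) give
$$dR\le(1-2n)\bar\sigma^2\,ds+dN,\qquad d\langle N\rangle\le4\bar\sigma^2R\,ds,$$
where $N$ is the local martingale part of $R$. The drift of $R^n$ is therefore at most
$$nR^{n-1}\bar\sigma^2\big(1-2n+2(n-1)\big)\le0.$$
So $R(\cdot\wedge S)^n$ is a nonnegative local supermartingale. On $\{S>s_0+h\}$ we have $R(s_0+h)\ge2n\bar\sigma^2h$, and Markov's inequality finishes the proof. $\square$

### 5.2. Proof of Theorem 2.4

Fix $0<\beta<\beta_*$. Constants may depend on $p,\beta,\bar\sigma,\Lambda$ and on the indicated parameters.

**Step 1: a long time average.** Use Lemma 5.1 with $s_0=0$, $y=0$ and $h=t/2$, and then Lemma 4.1 on $[S\wedge t,t]$. For all $\ell>0$ and $n\ge1$, this gives
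$$\frac1t\int_{t/2}^t\mathbb P\big(\mathcal E(u(s))\ge\ell\big)\,ds\le\Big(\frac\Lambda{n\bar\sigma^2}\Big)^n+e^{1+4n-\beta_*\ell}.$$
Choose $n=\lceil(\beta_*-\beta)\ell/8\rceil$. The first term then decays faster than every exponential, and the second is at most $Ce^{-(\beta+\beta_*)\ell/2}$. Hence
$$\frac1t\int_{t/2}^t\mathbb E\,e^{\beta\mathcal E(u(s))}\,ds\le C.\tag{5.2}$$

**Step 2: comparison of two scales.** For $L>0$, set
$$M(s)=\mathbb E\,e^{\beta(\mathcal E(u(s))\wedge L)},\qquad m(h)=\frac1{ht}\int_{t-ht}^tM(s)\,ds.$$
We claim that, for $0<h\le1/64$ and every integer $n\ge1$,
$$m(h)\le C_n\big(m(h^{2/3})+e^{\beta L}h^{n/3}\big),\tag{5.3}$$
with $C_n$ independent of $h$ and $L$.

Let $s_0=(1-2h)t$, and take $s\in[(1-h^{2/3})t,\ s_0]$. Put $\lambda=s/s_0$ and $y=u^\lambda(s_0)$. The variable $y$ is $\mathcal F_{s_0}$-measurable and has law $\mu_s$. Since $1-\lambda\le h^{2/3}$, Lemma 3.1 gives
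$$\mathbb E\|u(s_0)-y\|^{2n}\le C_nt^nh^{4n/3}.$$
The stopping time of Lemma 5.1 therefore satisfies $\mathbb P(S>t-ht)\le C_nh^{n/3}$.

On $\{S\le t-ht\}$ we have $[t-ht,t]\subset[S,S+2ht]$ and $\mathcal E(u(S))\le\mathcal E(y)+2n\bar\sigma^2$. On this event, (5.1) yields
$$\mathbb E\Big[\frac1{ht}\int_{t-ht}^te^{\beta(\mathcal E(u)\wedge L)}\,dr\ \Big|\ \mathcal F_{S\wedge t}\Big]\le\min\big\{C_ne^{\beta\mathcal E(y)},\ e^{\beta L}\big\}.$$
Consequently $m(h)\le C_nM(s)+C_ne^{\beta L}h^{n/3}$. The admissible values of $s$ fill at least half of $[(1-h^{2/3})t,t]$. Averaging over them proves (5.3).

**Step 3: iteration.** Fix $k\in\mathbb N$, and put
$$\theta=(2/3)^k,\qquad n=\lceil3/\theta\rceil,\qquad h_j=\exp\big(-(2/3)^j\beta L\big)\quad(0\le j\le k).$$
For large $L$, all $h_j$ are at most $1/64$, and $e^{\beta L}h_j^{n/3}\le1$. Applying (5.3) $k$ times and then (5.2), we find
$$m(h_0)\le C_k\big(m(h_k)+1\big)\le C_k/h_k=C_ke^{\theta\beta L}.$$
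Now use (3.5) with $\Gamma=\{\sqrt{\mathcal E}\ge\sqrt L+1\}$, $\eta=1$ and $h=h_0$. Since $\Gamma^1\subset\{\mathcal E\ge L\}$,
$$\mathbb P\big(\mathcal E(u(t))\ge(\sqrt L+1)^2\big)\le e^{-\beta L}m(h_0)+Ch_0\le C_ke^{-(1-\theta)\beta L}.$$
The number $(1-\theta)\beta$ can be made arbitrarily close to $\beta_*$. This proves (2.3).

**Step 4: the transportation inequality.** By [6, Theorem 2.3], a measure satisfies $T_1$ if and only if the squared distance to a point has a finite exponential moment. Since $T_2$ implies $T_1$, Theorem 2.2 gives such a moment for $\|u(t)\|^2$. Moreover,
$$D_t(v,0)^2=t^{-1}\|v\|^2+p\,\mathcal E(v),\qquad\text{and}\qquad\|\nabla v\|_p^2\le1+p\,\mathcal E(v)\ \text{ if }p\ge2.$$
Both $T_1$ assertions now follow from (2.3). $\square$

## 6. Optimality: Proof of Proposition 2.5

### 6.1. The threshold $2/\bar\sigma^2$

We drive the solution up the energy along an approximate eigenfunction of $\Delta_p$. Fix $\beta>2/\bar\sigma^2$.

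Let $\kappa>0$, and let $a:[0,t]\to[0,1]$ be Lipschitz with $a(0)=0$ and $a(t)=1$. For $\phi=a'+\kappa a^{p-1}$ we have
$$\frac12\int_0^t\phi^2\,ds=\frac{2\kappa}p+\frac12\int_0^t(a'-\kappa a^{p-1})^2\,ds.$$
Given $\alpha\in(0,1)$, let $a$ rest at $0$, then rise linearly to $\alpha$ during a time $1/\kappa$, and then solve $a'=\kappa a^{p-1}$ until it reaches $1$ at time $t$. This is possible for large $\kappa$, and the last integral is then at most $\kappa(\alpha+\alpha^{p-1})^2$. We may therefore fix $\alpha$ and $\kappa$ so that
$$J:=\frac1{2\bar\sigma^2}\int_0^t\phi^2\,ds<\frac{\beta\kappa}p.\tag{6.1}$$

Let $\varphi$ be a nonconstant periodic solution of $-(|\varphi'|^{p-2}\varphi')'=\kappa\varphi$ on $\mathbb R$. It is obtained by following a closed level curve of the Hamiltonian $|\pi|^{p'}/p'+\kappa\varphi^2/2$, where $\pi=|\varphi'|^{p-2}\varphi'$. Let $\chi_R$ be a smooth cutoff equal to $1$ on $\{|x|\le R\}$ and to $0$ on $\{|x|\ge R+1\}$, with $|\nabla\chi_R|\le2$. Set
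$$\psi=\chi_R\,\varphi(x_1),\qquad P=\chi_R\,\pi(x_1)\,e_1,\qquad r=\kappa\psi+\operatorname{div}P.$$
Outside the shell $\{R\le|x|\le R+1\}$, we have $P=A(\nabla\psi)$ and $r=0$. On the shell, $\psi,\nabla\psi,P,r$ are bounded independently of $R$. Hence, as $R\to\infty$,
$$\|\psi\|^2\asymp R^d,\qquad\|r\|^2=O(R^{d-1}),$$
and both $\langle-\operatorname{div}P,\psi\rangle$ and $\int|P|^{p'}dx$ equal $\kappa\|\psi\|^2+O(R^{d-1})$.

Take $f=\bar\sigma\psi/\|\psi\|$. Let $\mathbb Q$ be the Cameron–Martin shift under which $\tilde B=B-\bar\sigma^{-1}\|\psi\|\int_0^\cdot\phi\,ds$ is a Brownian motion on $[0,t]$. Then $\operatorname{Ent}(\mathbb Q|\mathbb P)=J\|\psi\|^2$, and $w=u-a\psi$ solves
$$dw=\Big(\operatorname{div}\big(A(\nabla u)-a^{p-1}P\big)+a^{p-1}r\Big)ds+f\,d\tilde B,\qquad w(0)=0.$$
The product $(A(\nabla u)-a^{p-1}P)\cdot\nabla w$ is nonnegative outside the shell, by monotonicity. On the shell it is bounded below by a constant, by Young's inequality. Itô's formula and Gronwall's lemma thus give
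$$\mathbb E_{\mathbb Q}\|u(t)-\psi\|^2=O(R^{d-1}).$$

Young's inequality also gives $\mathcal E(v)\ge\langle-\operatorname{div}P,v\rangle-\frac1{p'}\int|P|^{p'}dx$ for all $v\in H$. Since $\|\operatorname{div}P\|=O(R^{d/2})$, we deduce that
$$\mathbb E_{\mathbb Q}\,\mathcal E(u(t))\ge\frac\kappa p\|\psi\|^2-O(R^{d-1/2}).$$
By the entropy inequality and (6.1),
$$\log\mathbb E\,e^{\beta\mathcal E(u(t))}\ge\Big(\frac{\beta\kappa}p-J\Big)\|\psi\|^2-O(R^{d-1/2})\longrightarrow\infty.$$
This proves i).

### 6.2. Times of infinite energy

Fix a nonzero $\chi\in C_c^\infty(\mathbb R^d)$. For integers $N\ge2$, put $\psi_N=N^{-1}\partial_1\big(\chi\sin(Nx_1)\big)$. Then
$$|\langle v,\psi_N\rangle|\le CN^{-1}\|\nabla v\|_p,\qquad\|\nabla\psi_N\|_p\le CN,\qquad\|\psi_N\|\to\|\chi\|/\sqrt2.$$
By the uniform boundedness principle, there is $f\in H$ with
$$\sup_N\sqrt{\log N}\,|\langle f,\psi_N\rangle|=\infty.\tag{6.2}$$

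Let $K\subset(0,\infty)$ be a nondegenerate compact interval with rational endpoints. A Brownian increment over a time $N^{-2}$ exceeds $N^{-1}\sqrt{\log N}$ in modulus with probability at least $c/N$. The interval $K$ contains $\lfloor|K|N^2\rfloor$ independent increments of this length. By the Borel–Cantelli lemma, almost surely, for every such $K$ and all large $N$, at least one of these increments is that large.

Suppose that $\|\nabla u_\varepsilon\|_p\le M$ on $K$. Testing (1.1) with $\psi_N$ over such an increment gives
$$\varepsilon\,|\langle f,\psi_N\rangle|\,\frac{\sqrt{\log N}}N\le\frac{C(M+M^{p-1})}N$$
for all large $N$. This contradicts (6.2).

So, almost surely, each of the closed sets $\{s:\mathcal E(u_\varepsilon(s))\le j\}$, $j\in\mathbb N$, has empty interior. By Baire's theorem, the complement of their union is dense. This proves ii). $\square$

For $p=2$, this is the known phenomenon of unbounded paths for Hilbert space valued Ornstein–Uhlenbeck processes; compare [9].

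**Remark 6.1.** Theorem 2.1 fails for bounded time-dependent coefficients, even when $p=2$ and $u_0=0$. Choose unit vectors $f_j\in H$ with Fourier support in $\{2^j\le|\xi|^2<2^{j+1}\}$. Use the noise $f_j\,dB$ during $[1-2^{-j},1-2^{-j-1})$, for $j\ge0$. Each frequency band contributes at least $e^{-4}/2$ to $\mathbb E\|\nabla u(1)\|^2$, so this expectation is infinite. Since $u(1)$ is Gaussian, the zero–one law and Fernique's theorem show that $u(1)\notin\mathcal Y$ almost surely.
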